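# Multiagent Acceptable Tree Cover: Compromise Keeps the ln k Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiagent MST cover problem of Li, Wu, Xu and Zhang, one seeks a cheapest subgraph that contains a minimum spanning tree for each of $k$ agents. We ask what happens when every agent sets her own standard for a good enough tree. An *ordinal* agent ranks the edges and, for example, wants a tree no worse than a benchmark tree under all weights consistent with her ranking. A *cardinal* agent has edge weights and a budget. We first show that plural voting, which is asymptotically optimal for MST cover, can lose a factor approaching $k/2$ here. We then give a randomized polynomial-time algorithm that meets every standard exactly, for arbitrary nonnegative additive edge costs. For $k\ge3$, its expected approximation ratio is $\ln k+\ln\ln k+6$ for ordinal agents, and $\ln k+O(\sqrt{\ln k\ln\ln k})$ if cardinal agents are present. Neither bound depends on the graph or the weights, and the leading constant is optimal unless $\mathsf{NP}=\mathsf{RP}$. Finally, we extend the algorithm to matroids, losing an arbitrarily small constant factor in the cardinal case.

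## 1 Introduction

A road network often has to serve several agencies that disagree about which roads are good. Li, Wu, Xu and Zhang [13] model this as the multiagent MST cover problem: select as few edges as possible so that each of $k$ agents finds one of her minimum spanning trees (MSTs) among them. They prove that a voting rule achieves ratio $\ln k+1$ using only the agents' rankings, and that this is essentially best possible. The loss therefore depends on the number of agents and not on the size of the network.

Insisting on optimal trees can be expensive. Suppose that the graph consists of $k+1$ edge-disjoint spanning trees $T_0,\dots,T_k$ on $n$ nodes. Agent $i$ gives weight $100$ to the edges of $T_i$, weight $101$ to those of $T_0$, and large weights to the rest. An MST cover needs $k(n-1)$ edges. If everyone tolerates a loss of one percent, $n-1$ edges suffice. An agency may also just ask not to be worse off than under an existing plan. This leads to our question.

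> If each agent declares how good her tree must be, can we compete with the cheapest network that exploits all these concessions, and still lose only a factor of about $\ln k$?

Li et al. close their paper by asking whether accepting approximate MSTs makes the problem easier. It is not even clear that it remains as easy. The MSTs of an agent are the bases of a matroid, and their analysis rests on this. A compromising agent may accept a bad road in one district only if she is compensated in many others, so her acceptable trees need not be the bases of a matroid.

One can still apply Wolsey's greedy algorithm [17] to sums of truncated rank functions. Its guarantee is $1+\ln(kn)$ for ordinal agents. For cardinal agents it is $1+\ln(kW)$, where $W$ exceeds all the integer weights and budgets. To our knowledge, the only previous guarantee in terms of $k$ alone is the trivial one of about $k$.

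### 1.1 Our Contributions

We call the problem of pleasing all such agents at minimum additive cost the *multiagent acceptable tree cover problem* (MATC).

**Main Results.** For $k\ge3$, MATC has a randomized polynomial-time algorithm with expected ratio $\ln k+\ln\ln k+6$ when all agents are ordinal. The ratio is $\ln k+O(\sqrt{\ln k\ln\ln k})$ for any mixture of ordinal and cardinal agents. The output is always feasible.

We first show that compromise does not improve the threshold. The $(1-\varepsilon)\ln k$ hardness survives for $0/1$ weights with additive slack $n^{1-\delta}$, which answers the question of [13] negatively in this range. Moreover, the voting rule of [13], with acceptable trees in place of MSTs, has a ratio linear in $k$.

Our algorithm samples edges from a fractional solution at rate $\lambda$, and then repairs the sample for each agent separately. When $\lambda$ is much smaller than $\ln n$, an agent may almost surely need a repair. Our main technical result is that this repair is nevertheless cheap. In expectation it costs an $\exp(-(1-o(1))\lambda)$ fraction of the fractional solution, uniformly over all graphs, costs and standards.

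### 1.2 Other Related Works

**Covering Integer Programs.** For $k$ additive covering constraints with multiplicity bounds, Kolliopoulos and Young [12] obtained an $O(\log k)$ ratio from the knapsack cover inequalities of Carr et al. [3]. Chekuri and Quanrud [6] obtained $\ln k+\ln\ln k+O(1)$, even with $k$ replaced by the column sparsity. They use randomized rounding with alteration [16], which is also our framework. Section 5 extends the leading term of their bound from additive functions of $0/1$ variables to weighted matroid rank functions, up to a factor $1+\eta$.

**Multiple Submodular Constraints.** Chekuri et al. [5] cover $k$ submodular constraints at $O(\log k)$ times the optimal cost, but meet only a $1-1/\mathrm e-\varepsilon$ fraction of each requirement. Bajpai, Chekuri and Kulkarni [1] improve the tradeoff for constant $k$. Both papers also meet requirements exactly for weighted coverage functions, with ratios that depend on the underlying set system. For general submodular functions, a single constraint already contains set cover, so the matroid structure is essential for our results.

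**Tools from Matroid Optimization.** Our dense cores are a chain version of the principal partition of a matroid; see [10]. We take the analysis of independent sampling through exponential clocks from Calinescu et al. [2]. The case of one cardinal agent is the constrained minimum spanning tree problem [11, 15].

### 1.3 Roadmap

Section 2 defines the model, and Section 3 proves the negative results. Section 4 presents and analyzes the algorithm. Section 5 treats sparse instances and matroids, and Section 6 lists open problems.

## 2 Preliminaries

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes, $m$ edges and costs $c\in\mathbb Z_{\ge0}^E$. For $x\in\mathbb R^E$, write $x(S)=\sum_{e\in S}x_e$ and $c(x)=\sum_e c_ex_e$. Let $r$ and $\mathrm{cl}$ be the rank function and closure of the graphic matroid. We identify trees with their incidence vectors.

An agent's ranking, which may have ties, gives a chain $X_1\subset\dots\subset X_\kappa=E$. Here $X_j$ is the union of her $j$ best indifference classes. There are two kinds of agents.

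- An **ordinal agent** reports her ranking and integer demands $d_1,\dots,d_\kappa$ with $d_\kappa=n-1$. A spanning tree $T$ is *acceptable* if $|T\cap X_j|\ge d_j$ for all $j$.
- A **cardinal agent** reports weights $w\in\mathbb Z_{\ge0}^E$ and an integer budget $b$. A spanning tree $T$ is *acceptable* if $w(T)\le b$. She ranks the edges by increasing weight.

We assume that each agent $i$ has a nonempty family $\mathcal A_i$ of acceptable trees. An edge set *pleases* her if it contains a member of $\mathcal A_i$. MATC asks for a cheapest set that pleases all $k$ agents, and $\mathsf{OPT}$ denotes its cost.

Demands express benchmarks and tolerances exactly.

**Lemma 1.** *Let $B$ be a spanning tree and $\alpha\ge1$. A spanning tree $T$ satisfies $w(T)\le\alpha w(B)$ for all nonnegative $w$ consistent with the ranking if and only if it meets the demands $d_j=n-1-\lfloor\alpha|B\setminus X_j|\rfloor$.*

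*Proof.* If the classes have weights $0\le w^1<\dots<w^\kappa$, then
$$w(T)=w^1(n-1)+\sum_{j<\kappa}(w^{j+1}-w^j)\,|T\setminus X_j|.$$
The demands say that $|T\setminus X_j|\le\alpha|B\setminus X_j|$ for all $j$, so they are sufficient. For necessity, set $w^1=0$, set the $j$-th gap to $1$, and let the other gaps tend to $0$. ∎

Taking $\alpha=1$ and an MST as $B$ recovers the problem of [13].

Let $\mathcal P=\{y\ge0:y(Y)\le r(Y)\text{ for all }Y\subseteq E\}$. We use two results of Edmonds [9].

- **(E1)** Let $v\ge0$ and $X\subseteq E$. Every maximal vector $y\in\mathcal P$ with $y\le v$ and support in $X$ satisfies $y(X)=\min_{Y\subseteq X}\big(r(Y)+v(X\setminus Y)\big)$.
- **(E2)** The intersection of two matroid independence polytopes is integral, and one can separate and optimize over it in polynomial time.

**Lemma 2.** *The convex hull of an ordinal agent's acceptable trees is $\mathcal Q=\{y\in\mathcal P:y(X_j)\ge d_j\text{ for all }j\}$. A cheapest acceptable tree can be found in polynomial time.*

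*Proof.* The constraints $y\in[0,1]^E$ and $y(E\setminus X_j)\le n-1-d_j$ describe the independence polytope of a laminar matroid. The set $\mathcal Q$ is the face $y(E)=n-1$ of its intersection with $\mathcal P$. Now apply (E2). ∎

**Lemma 3** (Hassin and Levin [11]). *For a cardinal agent, nonnegative costs and $\eta\in(0,1]$, an acceptable tree of cost at most $1+\eta$ times the minimum can be found in time $(1/\eta)^{O(1/\eta)}$ times a polynomial in the input size.*

## 3 Hardness Results

Our first result adapts the reduction of [13].

**Theorem 4.** *Fix $\varepsilon,\delta\in(0,1)$. Unless $\mathsf P=\mathsf{NP}$, MATC has no polynomial-time $(1-\varepsilon)\ln k$-approximation. This holds with unit costs, $0/1$ weights, and budgets that exceed the MST weights by $\lfloor n^{1-\delta}\rfloor$. It also holds for ordinal agents. Randomized algorithms with this expected ratio are excluded unless $\mathsf{NP}=\mathsf{RP}$.*

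*Proof.* Take a set cover instance with $k$ elements, $q$ sets and optimum $\tau$. Create one hub per set, and join the hubs by a path that has weight $0$ for everyone. Add $\ell$ leaves, each adjacent to all hubs. For the agent of element $i$, a leaf edge has weight $0$ if the set of its hub contains $i$, and weight $1$ otherwise.

All MSTs have weight $0$, so every budget is $\sigma=\lfloor n^{1-\delta}\rfloor$. Equivalently, each agent is ordinal and demands $n-1-\sigma$ edges of weight $0$. Choose $\ell=\lceil\max\{4q/\varepsilon,(8k/\varepsilon)^{1/\delta}\}\rceil$, so that both $q$ and $k\sigma$ are at most $\varepsilon\ell/4$.

Buying the path and joining every leaf to an optimal set cover shows that $\mathsf{OPT}\le(1+\varepsilon/4)\ell\tau$. Conversely, let $H$ be feasible. For each agent, at most $\sigma$ leaves have no incident edge of weight $0$ in $H$. Hence the neighborhoods of at least $(1-\varepsilon/4)\ell$ leaves are set covers. If $|H|\le(1-\varepsilon)\ln k\cdot\mathsf{OPT}$, the smallest of them has size at most
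$$(1-\varepsilon)\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\tau\ln k\le(1-\varepsilon/2)\,\tau\ln k.$$
Approximating set cover within $(1-\varepsilon/2)\ln k$ is NP-hard [8, 14]. The randomized statement follows by Markov's inequality and repetition. ∎

Next we consider the plural voting rule of [13], with progress functions $f_i(H)=\max_{T\in\mathcal A_i}|H\cap T|$. Agent $i$ votes for $e$ if $f_i(H+e)>f_i(H)$. Starting from $H=\emptyset$, the rule adds an edge with the most votes until everyone is pleased.

**Theorem 5.** *For every $k\ge2$ and every way of breaking ties, the worst-case ratio of plural voting is at least $k/2$. This holds with unit costs, for ordinal agents and for cardinal agents.*

*Proof.* Take a path on hubs $u_0,\dots,u_k$, and leaves $v_0,\dots,v_\ell$ adjacent to all hubs. Let $g=v_0u_k$. Let $B$ consist of the path and all edges $v_pu_0$. For $i\in\{1,\dots,k\}$, let $T_i$ consist of the path, $g$, and the edges $v_pu_i$ with $p\ge1$.

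Agent $k$ accepts only $T_k$, her unique MST. Put $\Lambda=\ell+1$. Each agent $i<k$ gives weight $0$ to the path, and has
$$w(v_pu_0)=\Lambda+p\quad(p\ge0),\qquad w(v_pu_i)=\Lambda+p-1\quad(p\ge1),\qquad w(g)=\Lambda+\ell.$$
All other edges weigh more than $w(B)$. Her standard is either the budget $w(B)$ or the benchmark $B$ with $\alpha=1$.

The trees $B$ and $T_i$ have the same multiset of weights, so she accepts both in either model. The lightest edges at the leaves have total weight $w(B)-\ell$. An acceptable tree therefore has exactly one edge per leaf, and it contains the path. For the same reason, $T_i$ is her only acceptable tree containing $g$.

While $H$ is contained in the path, $g$ has $k$ votes and every other leaf edge has fewer. So $g$ is the first leaf edge chosen.

Now suppose that $g\in H\subseteq\bigcup_hT_h$. Every edge of $H$ that lies in some tree of $\mathcal A_i$ belongs to $T_i$. Thus agent $i$ votes for $e$ only if an acceptable tree contains $(H\cap T_i)+e$. This tree contains $g$, so it is $T_i$.

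The rule therefore ends with $\bigcup_hT_h$, which has $k\ell+k+1$ edges. The feasible set $B\cup T_k$ has $2\ell+k+2$ edges. Let $\ell\to\infty$. ∎

## 4 Sample-and-Repair Algorithm

This section proves our main result.

**Theorem 6.** *For $k\ge3$, Algorithm 1 runs in polynomial time and always pleases all agents. Its expected cost is at most*

1. *$(\ln k+\ln\ln k+6)\cdot\mathsf{OPT}$ if all agents are ordinal;*
2. *$\big(\ln k+O(\sqrt{\ln k\ln\ln k})\big)\cdot\mathsf{OPT}$ in general.*

**Algorithmic Framework.** We use the relaxation
$$\min\{c(x):\ x\ge y^i\text{ and }y^i\in\mathrm{conv}(\mathcal A_i)\text{ for all }i\},\tag{LP}$$
whose value is at most $\mathsf{OPT}$. The *repair cost* of a set $S$ for agent $i$ is
$$\mathrm{rep}_i(S)=\min_{T\in\mathcal A_i}c(T\setminus S).$$
It does not increase when $S$ grows. For $x\ge0$, let $R(x)$ be the random set that contains each edge $e$ independently with probability $1-\exp(-x_e)$.

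### 4.1 The Complete Algorithm

**Algorithm 1: Sample and Repair** (with parameters $\lambda$ and $\eta$)

1. Compute a solution $(x,y^1,\dots,y^k)$ of (LP) by Lemma 7.
2. Put each edge $e$ into $S$ independently with probability $\min\{1,\lambda x_e\}$.
3. Treating the edges of $S$ as free, compute a tree $T_i\in\mathcal A_i$ for each agent by Lemma 2 or Lemma 3.
4. Return $H=T_1\cup\dots\cup T_k$.

The analysis consists of three lemmas. We omit the index $i$ when only one agent is involved.

**Lemma 7.** *If all agents are ordinal, (LP) can be solved in polynomial time. In general, a feasible solution with $c(x)\le(1+2\eta)\mathsf{OPT}$ can be found in time $(1/\eta)^{O(1/\eta)}$ times a polynomial.*

**Lemma 8.** *For an ordinal agent, $x\in\mathrm{conv}(\mathcal A)$ and $\lambda\ge4$,*
$$\mathbb E\,\mathrm{rep}(R(\lambda x))\le16\lambda\exp(-\lambda)\,c(x).$$

**Lemma 9.** *For a cardinal agent, $x\in\mathrm{conv}(\mathcal A)$ and $\lambda\ge8$,*
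$$\mathbb E\,\mathrm{rep}(R(\lambda x))\le\exp\big(-\lambda+4\sqrt{\lambda\ln\lambda}\big)\,c(x).$$

A graph with a single edge shows that neither factor can be smaller than $\exp(-\lambda)$.

*Proof of Theorem 6.* Feasibility is immediate. We have $\mathbb E\,c(S)\le\lambda c(x)$ and
$$c(H)\le c(S)+(1+\eta)\sum_i\mathrm{rep}_i(S),$$
where we may take $\eta=0$ if all agents are ordinal. Since $\min\{1,\lambda x_e\}\ge1-\exp(-\lambda y^i_e)$, we have $\mathbb E\,\mathrm{rep}_i(S)\le\mathbb E\,\mathrm{rep}_i(R(\lambda y^i))$. Also $c(y^i)\le c(x)$.

For part 1, let $\lambda_0=\ln k+\ln\ln k+4$, so that $4\le\lambda_0\le5\ln k$. Take a rational $\lambda\in[\lambda_0,\lambda_0+1/4]$. By Lemma 8, the ratio is at most
$$\lambda+16k\lambda_0\exp(-\lambda_0)\le\lambda_0+\tfrac14+80\exp(-4)<\lambda_0+2.$$

For part 2, choose an integer $\lambda\ge8$ with $\lambda-4\sqrt{\lambda\ln\lambda}\ge\ln k$ and $\lambda=\ln k+O(\sqrt{\ln k\ln\ln k})$. Let $\eta=1/\lceil\sqrt{\ln k}\rceil$. Then $(1/\eta)^{O(1/\eta)}$ is polynomial in $k$. For $\lambda\ge8$, the bound in Lemma 8 is smaller than that in Lemma 9. Hence every agent has expected repair cost at most $c(x)/k$. The ratio is at most $(1+2\eta)(\lambda+1+\eta)$, as required. ∎

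### 4.2 Solving the Relaxation

*Proof of Lemma 7.* For ordinal agents, Lemma 2 and (E2) give a separation oracle.

In general we use the standard method of approximate dual separation [4]. If $\mathsf{OPT}=0$, Lemmas 2 and 3 give every agent a tree of cost $0$, and we are done. So assume $\mathsf{OPT}\ge1$. Write (LP) with one variable for each agent and each of her acceptable trees. Its dual is
$$\max\Big\{\sum_iz_i:\ \sum_i\pi^i\le c,\quad\pi^i\ge0,\quad z_i\le\pi^i(T)\text{ for all }i\text{ and }T\in\mathcal A_i\Big\}.$$

For a target $\Gamma$, run the ellipsoid method on these constraints together with $\sum_iz_i\ge\Gamma$. Check the explicit constraints first. For each $i$, then check only the tree that Lemma 2 or Lemma 3 returns for the costs $\pi^i$.

If a point passes all checks, then $(z/(1+\eta),\pi)$ is dual feasible, so $\Gamma\le(1+\eta)\mathsf{OPT}$. Otherwise, the polynomially many generated constraints are inconsistent. By duality, (LP) restricted to the generated trees then has value less than $\Gamma$. Binary search on $\Gamma$ to precision $\eta$ gives a restricted program of value at most $(1+\eta)\mathsf{OPT}+\eta$, which we solve. ∎

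### 4.3 Dense Cores

Both repair lemmas begin by separating the part of each $X_j$ on which $x$ is dense. This part is cheap to span, and the sparsity of the remainder provides slack.

Give each edge $e$ an independent exponential clock of rate $x_e$. Let $R_t$ be the set of edges whose clocks have rung by time $t$. It has the distribution of $R(tx)$.

**Lemma 10.** *If $\psi:2^E\to\mathbb R$ satisfies $\sum_ex_e(\psi(S)-\psi(S+e))\ge\theta\psi(S)$ for all $S$, then $\mathbb E\,\psi(R_t)\le\exp(-\theta t)\psi(\emptyset)$.*

*Proof.* We have $\frac{d}{dt}\mathbb E\,\psi(R_t)=-\mathbb E\sum_ex_e(\psi(R_t)-\psi(R_t+e))\le-\theta\,\mathbb E\,\psi(R_t)$. ∎

Fix $x\ge0$ and $\theta>0$. The *core* $F_j$ is an inclusionwise maximal maximizer of $h(Y)=x(Y)-\theta r(Y)$ over $Y\subseteq X_j$. Define
$$\mathrm{fill}(S)=\min\{c(A):\ F_j\subseteq\mathrm{cl}((S\cup A)\cap X_j)\text{ for all }j\}.$$

**Lemma 11.** *The cores have the following properties.*

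- *(a) $F_1\subseteq\dots\subseteq F_\kappa$.*
- *(b) If $F_j\subseteq Y\subseteq X_j$, then $x(Y\setminus F_j)\le\theta(r(Y)-r(F_j))$.*
- *(c) $\mathbb E\,\mathrm{fill}(R_t)\le\theta^{-1}\exp(-\theta t)\,c(x)$.*

*Proof.* The function $h$ is supermodular, so
$$h(F_j\cup F_{j+1})\ge h(F_{j+1})+h(F_j)-h(F_j\cap F_{j+1})\ge h(F_{j+1}).$$
The maximality of $F_{j+1}$ gives (a). Part (b) restates $h(Y)\le h(F_j)$.

For (c), put $F_0=\emptyset$. Let $\mathcal N$ be the direct sum, over $j$, of the matroids obtained by restricting to $F_j$ and contracting $F_{j-1}$. Its ground set is $F_\kappa$. The rank that $Y\cap F_\kappa$ lacks in order to span $\mathcal N$ is
$$\mathrm{def}(Y)=\sum_j\big(r(F_j)-r(Y_j)\big),\qquad\text{where }Y_j=F_{j-1}\cup(Y\cap F_j).$$
Summing the inequalities $h(Y_j)\le h(F_j)$ gives
$$x(F_\kappa\setminus Y)\ge\theta\,\mathrm{def}(Y).\tag{1}$$
Apply (1) to the closure of $Y\cap F_\kappa$ in $\mathcal N$. It shows that the edges whose addition lowers $\mathrm{def}(Y)$ by one have $x$-mass at least $\theta\,\mathrm{def}(Y)$. Hence, by Lemma 10 and (1), every fixed set $C$ satisfies
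$$\mathbb E\,\mathrm{def}(C\cup R_t)\le\exp(-\theta t)\,\mathrm{def}(C)\le\theta^{-1}\exp(-\theta t)\,x(E\setminus C).\tag{2}$$

If $\mathrm{def}(Y)=0$, induction on $j$ shows that $Y\cap F_j$ spans $F_j$. Thus $\mathrm{fill}(S)$ is at most the cost of completing $S$ to a spanning set of $\mathcal N$. Let $C_s=\{e:c_e\le s\}$. The greedy completion uses exactly $\mathrm{def}(C_s\cup S)$ edges of cost greater than $s$. Therefore
$$\mathrm{fill}(S)\le\int_0^\infty\mathrm{def}(C_s\cup S)\,ds.$$
Now integrate (2), using $\int_0^\infty x(E\setminus C_s)\,ds=c(x)$. ∎

### 4.4 Repair Cost of an Ordinal Agent

We now prove Lemma 8. An agent can have $n-1$ essential demands, so a union bound over them would lose too much. Instead we mark edges. Each edge is marked with very small probability, and yet the marked edges always support a fractional repair of all demands.

Let $R=R(\lambda x)$ and
$$\varepsilon=\frac{\lambda\ln\lambda}{(\lambda-1)^2},\qquad\theta=1-\varepsilon.$$
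Both $\varepsilon$ and $\varepsilon\lambda-\ln\lambda=\frac{\ln\lambda}{\lambda-1}\cdot\frac{2\lambda-1}{\lambda-1}$ decrease in $\lambda$. Evaluating them at $\lambda=4$ gives
$$\theta\ge3/8,\qquad\exp(-\theta\lambda)\le3\lambda\exp(-\lambda).\tag{3}$$

Let $F_j$ be the cores for $x$ and $\theta$. List the edges as $e_1,\dots,e_m$ so that every $X_j$ is a prefix, and put $P_s=\{e_1,\dots,e_s\}$. Define
$$\rho(s,j)=r(F_j\cup(R\cap P_s))-r(F_j),\qquad\mu(s,j)=x\big(P_s\setminus\mathrm{cl}(F_j\cup(R\cap P_s))\big).$$
These are the rank that the sample gains in $P_s$ and the mass that it leaves unspanned. We *mark* $e_s$ if
$$\mu(s,j)\ge(1-1/\lambda)\big(1+\varepsilon\rho(s,j)\big)\quad\text{for some }j.\tag{4}$$
Let $U$ be the set of marked edges.

**Claim 12.** *Each edge is marked with probability at most $\exp(2-\lambda)$.*

*Proof.* Fix $s$. We expose $R\cap P_s$ in phases $j=\kappa,\kappa-1,\dots,1$, maintaining a set $I$ that is initially empty. In phase $j$, as long as $P_s\setminus\mathrm{cl}(F_j\cup I)$ contains an unexposed edge, we expose the first such edge. If it belongs to $R$, we add it to $I$.

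Throughout phase $j$ we have $r(F_j\cup I)=r(F_j)+|I|$. Insertions preserve this identity. So does the passage from $F_j$ to its subset $F_{j-1}$, by submodularity.

Let $z$ be the mass of the edges that have been exposed and found absent. At the end of phase $j$, every edge of $P_s\setminus\mathrm{cl}(F_j\cup I)$ is of this kind. Hence $\mathrm{cl}(F_j\cup I)=\mathrm{cl}(F_j\cup(R\cap P_s))$, and at that moment
$$|I|=\rho(s,j),\qquad z\ge\mu(s,j).$$

Consider $M=\exp((\lambda-1)z)\,\lambda^{-|I|}$, which starts at $1$. Exposing $e$ multiplies $M$ by a factor with conditional expectation
$$\exp(-x_e)+\frac{1-\exp(-\lambda x_e)}{\lambda}\le1,$$
because $1-a^\lambda\le\lambda(1-a)$ for $a\in[0,1]$. So $M$ is a nonnegative supermartingale.

If (4) holds for $j$, then at the end of phase $j$,
$$\ln M\ge\frac{(\lambda-1)^2}{\lambda}\big(1+\varepsilon\rho(s,j)\big)-\rho(s,j)\ln\lambda=\frac{(\lambda-1)^2}{\lambda}\ge\lambda-2.$$
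By the maximal inequality, $M$ ever reaches $\exp(\lambda-2)$ with probability at most $\exp(2-\lambda)$. ∎

Define $u_e=\lambda x_e$ for $e\in U$, and $u_e=0$ otherwise.

**Claim 13.** *For every outcome of $R$, every $j$, and every $Y\subseteq X_j$ whose closure contains $F_j\cup(R\cap X_j)$,*
$$r(Y)+u(X_j\setminus Y)\ge d_j.$$

*Proof.* Replacing $Y$ by $\mathrm{cl}(Y)\cap X_j$ does not increase the left side, so assume that these sets are equal. We may also assume $r(Y)\le d_j-1$. Put $W=X_j\setminus Y$ and $\rho=r(Y)-r(F_j)$.

Since $x(F_j)\le r(F_j)$, Lemma 11(b) gives $x(Y)\le r(Y)-\varepsilon\rho$. Since $x(X_j)\ge d_j$, it follows that
$$x(W)\ge d_j-r(Y)+\varepsilon\rho\ge1+\varepsilon\rho.\tag{5}$$

Let $s$ be the least index with $x(W\cap P_s)\ge(1-1/\lambda)x(W)$. Consider any $e_t\in W$ with $t\ge s$. Then $P_t\subseteq X_j$, so $F_j\cup(R\cap P_t)\subseteq Y$. Consequently $\rho(t,j)\le\rho$. As $W$ is disjoint from $\mathrm{cl}(Y)$, we also have
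$$\mu(t,j)\ge x(W\cap P_t)\ge(1-1/\lambda)(1+\varepsilon\rho).$$
Thus $e_t$ is marked. By the minimality of $s$, these edges have total mass at least $x(W)/\lambda$. Hence $u(W)\ge x(W)\ge d_j-r(Y)$, by (5). ∎

*Proof of Lemma 8.* Fix an outcome of $R$. Let $A$ attain $\mathrm{fill}(R)$, and put $S=R\cup A$ and $v=u+\mathbf 1_S$. For any $Y\subseteq X_j$, Claim 13 applies to $Y'=Y\cup(S\cap X_j)$. Therefore
$$r(Y)+v(X_j\setminus Y)\ge r(Y')+u(X_j\setminus Y')\ge d_j.$$

Starting from $y=0$, raise the coordinates in the order $e_1,\dots,e_m$, each as far as the conditions $y\in\mathcal P$ and $y\le v$ allow. Once $X_j$ has been processed, the vector is maximal in the sense of (E1). So the final vector satisfies $y(X_j)\ge d_j$ for every $j$.

By Lemma 2, $y$ is a convex combination of acceptable trees. One of them, $T$, satisfies $c(T\setminus S)\le\sum_{e\notin S}c_ey_e\le c(u)$. Hence
$$\mathrm{rep}(R)\le\mathrm{fill}(R)+c(u).$$
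By Lemma 11(c) and (3), the first term has expectation at most $8\lambda\exp(-\lambda)c(x)$. By Claim 12, the second has expectation at most $\lambda\exp(2-\lambda)c(x)\le8\lambda\exp(-\lambda)c(x)$. ∎

### 4.5 Repair Cost of a Cardinal Agent

We now prove Lemma 9. The difficulty is that a tiny violation of the budget may be expensive to repair. We show that sampling soon reaches a situation in which many trees of the fractional solution contain an edge that alone would please the agent. If no such edge is sampled, we discard those trees and apply induction.

Let $w^1<\dots<w^\kappa$ be the distinct weights. Choose $L=w^{\kappa+1}>\max\{w^\kappa,b\}$. Put $\Delta_j=w^{j+1}-w^j$ and $D=L(n-1)-b$.

A *state* is a tuple $Z=(Z_1,\dots,Z_\kappa)$ with $Z_j\subseteq X_j$. Define
$$f(Z)=\sum_j\Delta_j\,r(Z_j),\qquad Z+S=\big(Z_j\cup(S\cap X_j)\big)_j.$$
We identify an edge set $S$ with the state $(S\cap X_j)_j$.

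If $T$ is the forest that Kruskal's algorithm selects from $S$, then $f(S)=L\,r(S)-w(T)$. Since $L>b$, the set $S$ pleases the agent if and only if $f(S)\ge D$. We can therefore extend the repair cost to states by
$$\mathrm{rep}(Z)=\min\{c(A):f(Z+A)\ge D\}.$$

Fix a probability distribution $\nu^0$ on $\mathcal A$, and let $C=\sum_T\nu^0_Tc(T)$. Adding the cheapest tree in its support shows that $\mathrm{rep}(Z)\le C$ for every state $Z$.

**Claim 14.** *Let $\varepsilon\in(0,1)$ and $K=2/\varepsilon^2$. Let $0\le\nu\le\nu^0$ have total mass $p$, and put $x_e=\sum_{T\ni e}\nu_T$. For every state $Z$ and every $t\ge0$,*
$$\mathbb E\,\mathrm{rep}(Z+R(tx))\le K^{\lfloor p/\varepsilon\rfloor}\exp(-(p-3\varepsilon)t)\,C.$$

*Proof.* We use induction on $q=\lfloor p/\varepsilon\rfloor$. Put $\gamma=p-3\varepsilon$. If $\gamma\le0$, the bound is at least $C$ and there is nothing to prove. Assume $\gamma>0$.

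For a state $Y$, let $N(Y)=\{e:f(Y+e)\ge D\}$. Call $Y$ *ripe* if the trees that meet $N(Y)$ have $\nu$-mass at least $\varepsilon$. A ripe state stays ripe when edges are added. If $f(Y)\ge D$, then $N(Y)=E$ and $Y$ is ripe.

*Step 1: ripe states.* We show that every ripe $Y$ satisfies, for all $t\ge0$,
$$\mathbb E\,\mathrm{rep}(Y+R(tx))\le K^{q-1}\exp(-\gamma t)\,C.\tag{6}$$
Let $\mu\ge\varepsilon$ be the mass of the trees that meet $N(Y)$, so that $x(N(Y))\ge\mu$. Deleting these trees from $\nu$ leaves mass $p-\mu$, with marginals $x'\le x$ that vanish on $N(Y)$.

The repair cost is zero unless $R(tx)$ avoids $N(Y)$. This event has probability at most $\exp(-\mu t)$. Conditioned on it, the sample can be coupled to contain $R(tx')$. By induction, the conditional expected repair cost is at most $K^{q-1}\exp(-(\gamma-\mu)t)C$. This proves (6).

*Step 2: the time until ripeness.* Let $\theta=p-2\varepsilon=\gamma+\varepsilon$, and let $F=(F_j)_j$ be the cores for $x$ and $\theta$. Run the clocks of Section 4.3 and put
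$$Z^t=(Z_j\cup F_j)_j+R_t.$$
Let $\tau$ be the first time at which $Z^t$ is ripe. We show that
$$\Pr[\tau>t]\le\varepsilon^{-1}\exp(-\theta t).\tag{7}$$

Write $\delta(Y)=D-f(Y)$ and $\delta_0=\delta(F)$. If $\delta_0\le0$, then $\tau=0$, so assume $\delta_0>0$. For states $Y$ that contain $F$ coordinatewise, define
$$\varphi(Y)=\begin{cases}0&\text{if }Y\text{ is ripe},\\ \varepsilon\delta_0+\theta\,\delta(Y)&\text{otherwise.}\end{cases}$$

Let $Y$ be such a state that is not ripe, so that $0<\delta(Y)\le\delta_0$. The trees that avoid $N(Y)$ have mass at least $p-\varepsilon$. Let $x'\le x$ be their marginals. Every acceptable tree $T$ satisfies
$$\sum_j\Delta_j\,|(T\cap X_j)\setminus F_j|\ge f(T)-f(F)\ge\delta_0.$$
We combine this with Lemma 11(b), applied to $\mathrm{cl}(Y_j)\cap X_j$:
$$\begin{aligned}
\sum_ex'_e\big(f(Y+e)-f(Y)\big)&=\sum_j\Delta_j\,x'(X_j\setminus\mathrm{cl}(Y_j))\\
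&\ge\sum_j\Delta_j\Big(x'(X_j\setminus F_j)-\theta\big(r(Y_j)-r(F_j)\big)\Big)\\
&\ge(p-\varepsilon)\delta_0-\theta\big(\delta_0-\delta(Y)\big)=\varphi(Y).
\end{aligned}$$

If $x'_e>0$, then $e\notin N(Y)$ and $\delta(Y+e)>0$. In that case $\varphi(Y)-\varphi(Y+e)\ge\theta(f(Y+e)-f(Y))$, whether or not $Y+e$ is ripe. Adding an edge never increases $\varphi$. Hence
$$\sum_ex_e\big(\varphi(Y)-\varphi(Y+e)\big)\ge\theta\varphi(Y).$$
This inequality is trivial for ripe $Y$. Lemma 10 now gives
$$\mathbb E\,\varphi(Z^t)\le\exp(-\theta t)(\varepsilon+\theta)\delta_0\le\exp(-\theta t)\delta_0.$$
Since $\varphi(Z^t)\ge\varepsilon\delta_0$ whenever $\tau>t$, we obtain (7).

*Step 3: combining the estimates.* By (7) and $\gamma\le1-3\varepsilon$,
$$\mathbb E\exp(\gamma\tau)=1+\int_0^\infty\gamma\exp(\gamma s)\Pr[\tau>s]\,ds\le1+\gamma/\varepsilon^2\le1/\varepsilon^2.$$

Condition on the process up to time $\tau$. If $\tau\le t$, the strong Markov property and (6) bound the conditional expectation of $\mathrm{rep}(Z^t)$ by $K^{q-1}\exp(-\gamma(t-\tau))C$. If $\tau>t$, the same bound holds because it is at least $C$. Therefore
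$$\mathbb E\,\mathrm{rep}(Z^t)\le\varepsilon^{-2}K^{q-1}\exp(-\gamma t)\,C.$$

It remains to pay for the cores. After we add a set attaining $\mathrm{fill}(R_t)$ to $Z+R_t$, coordinate $j$ spans $F_j$ for every $j$. Thus
$$\mathrm{rep}(Z+R_t)\le\mathrm{rep}(Z^t)+\mathrm{fill}(R_t).$$
By Lemma 11(c), the last term has expectation at most $\varepsilon^{-1}\exp(-\gamma t)C$. Since $\varepsilon^{-2}K^{q-1}+\varepsilon^{-1}\le K^q$, the induction is complete. ∎

*Proof of Lemma 9.* Let $\nu^0$ have marginals $x$, so that $C=c(x)$. Apply Claim 14 to $\nu=\nu^0$ and the empty state, with $t=\lambda$ and $\varepsilon=\sqrt{(\ln\lambda)/\lambda}$. As $\lambda\ge8$, we have $K=2\lambda/\ln\lambda\le\lambda$. The resulting factor is at most
$$\exp\big(\varepsilon^{-1}\ln\lambda+3\varepsilon\lambda-\lambda\big)=\exp\big(-\lambda+4\sqrt{\lambda\ln\lambda}\big).\qquad∎$$

## 5 Extensions

### 5.1 Sparse Instances

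The loss depends only on how many agents can use the same edge.

**Corollary 15.** *Suppose we are given $k'$ with $3\le k'\le k$ such that every edge lies in acceptable trees of at most $k'$ agents. Then Theorem 6 holds with $k'$ in place of $k$.*

*Proof.* For each edge $e$, at most $k'$ of the values $y^i_e$ are nonzero, and each is at most $x_e$. Hence $\sum_ic(y^i)\le k'c(x)$. Repeat the proof of Theorem 6 with parameters chosen for $k'$. ∎

### 5.2 Weighted Matroid Rank Constraints

Suppose that each agent has her own matroid on $E$, given by a rank oracle. Define acceptable bases as in Section 2, with the rank of her matroid in place of $n-1$.

**Theorem 16.** *For matroids, part 1 of Theorem 6 holds unchanged. For every fixed $\eta>0$, part 2 holds with its ratio multiplied by $1+\eta$.*

*Proof.* Agents of rank zero can be ignored. Apart from Lemma 3, the proof of Theorem 6 uses only the matroid axioms. We replace Lemma 3 by the approximation scheme of Ravi and Goemans [15], which works for any matroid as follows.

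Guess the $\lceil1/\eta\rceil$ most expensive elements of a cheapest acceptable basis, or the whole basis if it is smaller. Contract them and reduce the budget accordingly. Delete all elements that cost more than the cheapest guessed one. Every remaining element then costs at most $\eta$ times the optimum.

Minimize the cost over the remaining base polytope subject to the budget. An optimal vertex is either a basis or lies on an edge of the base polytope. The ends of such an edge are bases that differ by one exchange. The end of smaller weight meets the budget, and its cost exceeds the fractional optimum by at most the cost of one element.

This is a $(1+\eta)$-approximation that runs in polynomial time for fixed $\eta$. Rescaling $\eta$ proves the theorem. ∎

Given values $a\in\mathbb Z_{\ge0}^E$, the *weighted rank* of a set $S$ is the maximum of $a(I)$ over independent sets $I\subseteq S$.

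**Corollary 17.** *Let $g_1,\dots,g_k$, with $k\ge3$, be weighted rank functions given by their values and rank oracles, and let $D_i\le g_i(E)$ be integers. For every fixed $\eta>0$, the problem*
$$\min\{c(S):g_i(S)\ge D_i\text{ for all }i\}$$
*has a randomized polynomial-time algorithm that always returns a feasible set, with expected ratio $(1+\eta)\big(\ln k+O(\sqrt{\ln k\ln\ln k})\big)$.*

*Proof.* Give every element a copy of cost $0$ and value $0$, parallel to it in each matroid. For an agent with values $a$ and rank function $r$, use the weights $w_e=a_{\max}-a_e$ and the budget $a_{\max}r(E)-D_i$. Every independent subset of $S$ can be completed to a basis using copies. Thus $S$, together with all copies, contains an acceptable basis if and only if $g_i(S)\ge D_i$. Apply Theorem 16. ∎

For free matroids, this is a covering integer program with $0/1$ variables.

## 6 Conclusion and Open Problems

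Allowing agents to compromise destroys the matroid structure behind plural voting. For additive costs and randomized algorithms, the approximation threshold nevertheless remains $(1+o(1))\ln k$, unless $\mathsf{NP}=\mathsf{RP}$. This holds both for ordinal standards and for numerical budgets.

Several questions remain. We do not know a deterministic algorithm with these guarantees. For cardinal agents, it would be interesting to reduce the second-order term to $O(\ln\ln k)$, as is possible for covering integer programs [6, 7]. Finally, weighted rank functions are gross substitutes valuations, and one may ask whether Corollary 17 extends to that whole class.
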